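\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Fv}{\mathit{Fv}}
\newcommand{\CT}{\mathit{CT}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Vloc}{V_{loc}}
\newcommand{\Vass}{V_{ass}}
\newcommand{\Vext}{V_{ext}}
\newcommand{\SP}{\mathcal{S}_P}
\newcommand{\D}{\mathcal{D}}

\title{A short proof of and-compositionality\\ for the trace semantics of CHR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gabbrielli and Meo defined a trace semantics for Constraint Handling Rules
(CHR) with simplification rules, and showed that the semantics of a
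conjunction can be computed from the semantics of its conjuncts. Their proof
carries several conditions on variables through three long inductions.

We give a short, self-contained proof of this theorem. The conditions on
variables reduce to one: no variable of an applied rule is supplied by the
environment. What remains is to merge two derivations, or to split one by
colouring its atoms.

The theorem needs a convention on equality of built-in stores, which the
original leaves implicit. Our proof covers two. Stores may be taken up to
logical equivalence, over any constraint theory. Or they may keep their
syntactic free variables, under a regularity assumption on the theory that the
original proof also uses. Examples show that the statement fails for stores
compared as mere formulas, and for syntactic free variables without regularity.
\end{abstract}

\section{Introduction}\label{sec:intro}

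Constraint Handling Rules (CHR) \cite{Fr98} is a rule-based language for
programming constraint solvers. A rule replaces atoms matching its head by its
body, provided that the current store entails its guard. A head may contain
several atoms, so a conjunction can do things that neither conjunct can do.
With the single rule $g,h\Leftrightarrow\true\mid c$, the goals $g$ and $h$ are
both stuck, while $(g,h)$ produces $c$. The answers of a conjunction are
therefore not determined by the answers of its parts.

In concurrent languages the usual remedy is to record traces of interactions
with an environment \cite{BP91,Br93}. Delzanno, Gabbrielli and Meo
\cite{DGM05} adapted this method to CHR, and we consider the version given by
Gabbrielli and Meo \cite{GM06}. Besides input and output stores, a trace
records the atoms that each step borrows from the environment
(\emph{assumptions}) and the atoms that will never be rewritten (\emph{stable}
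atoms). Traces are composed by interleaving them and then cancelling
assumptions against stable atoms. The main result of \cite{GM06}, Theorem~4.6
there, is that
\[
\SP(G^1,G^2)=\SP(G^1)\parallel\SP(G^2)
\]
for every program $P$ of simplification rules and all goals $G^1,G^2$.

Most of the original proof concerns variables. The semantics and the operator
$\parallel$ each impose conditions on them, and these are re-established at
every step of three inductions on the length of a sequence, with the help of
three auxiliary lemmas.

Our proof separates the variables from the rewriting. We read off from a trace
the set of variables supplied by the environment. We show that $\SP(G)$ consists
of the traces of those derivations whose rules are renamed apart and avoid this
set. The side conditions of $\parallel$ then say just that the composed
derivation is again of this kind, which gives one inclusion. For the other we
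colour the atoms of a derivation by the conjunct from which they descend. All
the reasoning on where a variable can occur rests on one short lemma about the
first store that contains it. No result of \cite{GM06} is used.

The statement has to be made precise in one respect. An assumption may be
cancelled against an atom which equals it only modulo the store, so stores
cannot be compared as mere formulas. We prove the theorem under either of two
conventions (Definition~\ref{def:stores}). The first identifies equivalent
stores and allows any constraint theory. The second keeps syntactic free
variables and assumes that the theory is regular, as the proof in \cite{GM06}
tacitly does.

Section~\ref{sec:prel} fixes the notation and the transition system, and
Section~\ref{sec:sem} recalls the semantics. Section~\ref{sec:comp} proves the
theorem from three lemmas, whose proofs are in the Appendix.
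Section~\ref{sec:conv} explains why a convention on stores is needed, and
Section~\ref{sec:concl} discusses related work. References to numbered items of
\cite{GM06} are to the arXiv version.

\section{Preliminaries}\label{sec:prel}

We begin with the syntax and with single computation steps. The meaning of
\emph{built-in} constraints is given by a first-order theory $\CT$ with
equality, which says nothing about the \emph{user-defined} predicates. A
\emph{goal} is a finite multiset of built-in constraints and user-defined
atoms; we call all its members \emph{atoms}. A \emph{program} $P$ is a finite
set of rules $E\Leftrightarrow C\mid B$, where the head $E$ is a multiset of
user-defined atoms, the guard $C$ is built-in and the body $B$ is a goal. As in
\cite{GM06}, only these simplification rules are considered. We write
$\Fv(\ldots)$ for the set of free variables of the listed objects.

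Each occurrence of an atom in a computation has its own identity. A goal is
thus a set of occurrences, and an occurrence that has been removed never
returns. This takes the place of the indexes attached to atoms in \cite{GM06}.

\begin{definition}[Stores]\label{def:stores}
One of the following conventions is fixed throughout.
\begin{enumerate}
\item[(a)] A store is a built-in constraint up to $\CT$-equivalence. Its free
variables are those on which it depends: $x\in\Fv(c)$ iff
$\CT\not\models c\leftrightarrow\exists_x c$. The theory $\CT$ is arbitrary.
\item[(b)] Free variables are syntactic, and two constraints are the same store
if they are $\CT$-equivalent and have the same free variables. The theory is
\emph{regular}: if $c$ is satisfiable and $\CT\models c\to s=t$, then
$\Fv(c,s)=\Fv(c,t)$.
\end{enumerate}
\end{definition}

For instance, Clark's equality theory with at least two function symbols is
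regular. The free variables of an atom in a goal or in an assumption are always
the syntactic ones.

\begin{definition}[Steps]\label{def:step}
A \emph{step} is a tuple $t=\la G,c,K,G',d\ra$ with $c$ satisfiable and
$G'=(G\setminus R)\uplus B$, where $R\subseteq G$ is not empty and $B$ consists
of new occurrences. It has one of two forms.
\begin{description}
\item[Solve.] $R=\{b\}$ with $b$ built-in, $K=B=\emptyset$,
$\CT\models d\leftrightarrow c\wedge b$ and $\Fv(d)\subseteq\Fv(c,b)$. We put
$X=\emptyset$.
\item[Simplify.] $E\Leftrightarrow C\mid B$ is a renaming of a rule of $P$
whose set $X$ of variables is \emph{fresh}, that is,
$X\cap\Fv(G,c,K)=\emptyset$. Moreover
\[
\CT\models c\to\exists_{\Fv(E)}\bigl(E=(R,K)\wedge C\bigr)
\qquad\text{and}\qquad d=c\wedge E=(R,K).
\]
\end{description}
Here $E=(R,K)$ equates the arguments of corresponding atoms, under a bijection
between $E$ and $R\uplus K$ that preserves predicates. We say that $t$
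\emph{removes} $R$, \emph{creates} $B$ and \emph{assumes} $K$. We regard $R$,
$B$, $X$ and the renamed rule as data attached to the step.
\end{definition}

These are the transitions of \cite[Table II]{GM06} from satisfiable stores.
They are invariant under permutations of the variables, they satisfy
$\CT\models d\to c$, and they have the following properties.
\begin{enumerate}
\item[(S1)] $\Fv(B)\subseteq X$ and $\Fv(d)\subseteq\Fv(c,R,K)\cup X$.
\item[(S2)] Untouched atoms without variables in $X$ may be added to, or
deleted from, both $G$ and $G'$. A step may also assume a proper part of $R$
instead of removing it. Neither change affects $c$, $d$ or the rule.
\item[(S3)] If $A\in K$, $A'\in G\setminus R$ and
$\CT\models c\wedge A\leftrightarrow c\wedge A'$, then the step may remove $A'$
instead of assuming $A$. Again $c$, $d$ and the rule are unaffected.
\end{enumerate}
The first two are immediate. In (S3), $A'$ has the same predicate as $A$, and
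$c$ entails that their arguments are equal. Otherwise, at some solution of $c$,
we could interpret the predicate of $A$ so as to give $A$ and $A'$ different
truth values. Since neither atom has a variable in $X$, replacing $A$ by $A'$
preserves the entailment of the guard and yields an equivalent output. Under
convention (b), regularity shows that this output has the same free variables.
This is the only use of regularity.

\section{The trace semantics}\label{sec:sem}

We now recall the semantics of \cite[Section 3]{GM06}, with its recursive
definitions unfolded.

\begin{definition}[Derivations]
A \emph{derivation} for $G$ is a sequence $\delta=t_1\cdots t_n$, $n\ge1$, where
\[
t_i=\la G_i,c_i,K_i,G_{i+1},d_i\ra\quad(i<n),\qquad
t_n=\la G_n,c_n,\emptyset,G_n,c_n\ra,
\]
$G_1=G$, and for $i<n$ the tuple $t_i$ is a step and
$\CT\models c_{i+1}\to d_i$. We write $R_i,B_i,X_i$ for the data of step $i$,
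and put $K_n=X_n=\emptyset$ and $d_n=c_n$.
\end{definition}

\begin{definition}[Abstract sequences]
The domain $\D$ consists of the sequences
\[
\sigma=\la c_1,K_1,H_1,d_1\ra\cdots\la c_n,K_n,H_n,d_n\ra
\]
of stores and multisets of atoms such that $K_n=\emptyset$, $d_n=c_n$, and, for
$i<n$, $H_i\subseteq H_{i+1}$, $\CT\models d_i\to c_i$ and
$\CT\models c_{i+1}\to d_i$. The \emph{abstraction} $\alpha(\delta)\in\D$ of a
derivation keeps $c_i$, $K_i$ and $d_i$, and takes
\[
H_i=G_i\cap G_n ,
\]
the occurrences in $G_i$ that are never removed. Their identities are then
forgotten. The atoms of $H_i$ are said to be \emph{stable at $i$}.
\end{definition}

As in Definition 3.2 and the proofs of \cite{GM06}, built-in atoms that are
never solved count as stable. The \emph{local variables} of a tuple
$t=\la G,c,K,G',d\ra$ are $\Vloc(t)=\Fv(G',d)\setminus\Fv(G,c,K)$. By (S1) and
freshness, $\Vloc(t_i)=X_i\cap\Fv(t_i)$.

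\begin{definition}[Trace semantics]\label{def:sem}
$\SP(G)$ is the set of abstractions of the derivations for $G$ such that, for
all $k<i\le n$,
\begin{enumerate}
\item[(C1)] $\Vloc(t_i)\cap\Fv(t_k)=\emptyset$,
\item[(C2)] $\Vloc(t_k)\cap\Fv(K_i)=\emptyset$, and
\item[(C3)] $\Vloc(t_k)\cap\Fv(c_i)\subseteq\Fv(d_k,\ldots,d_{i-1},G_n)$.
\end{enumerate}
\end{definition}

Together with $\CT\models c_{k+1}\to d_k$, these conditions say that each $t_k$
is compatible with $t_{k+1}\cdots t_n$ in the sense of
\cite[Definition 3.3]{GM06}. The derivations satisfying them are therefore the
elements of the least fixpoint in \cite[Definition 3.4]{GM06}.

\section{Compositionality}\label{sec:comp}

To state the theorem we need the composition operator of
\cite[Definitions 4.1 and 4.2]{GM06}. For a sequence $\sigma\in\D$, regarded as
a sequence for a goal $G$, let
\begin{align*}
\Vass(\sigma)&=\Fv(K_1,\ldots,K_n),\\
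\Vloc(\sigma)&=\Bigl(\Fv(H_n)\cup\bigcup_i\bigl(\Fv(d_i)\setminus\Fv(c_i)\bigr)\Bigr)
 \setminus\bigl(\Vass(\sigma)\cup\Fv(G)\bigr),\\
\Vext(\sigma)&=\Vass(\sigma)\cup
 \bigcup_i\bigl(\Fv(c_i)\setminus\Fv(H_i,d_1,\ldots,d_{i-1})\bigr).
\end{align*}
The first two sets are those of \cite{GM06}. The third is the set of
\emph{external} variables, those supplied by the environment.

\begin{definition}[Discharge]\label{def:eta}
Let $\sigma\in\D$ and put $H_0=\emptyset$. Choose $j\le i$, $A\in K_i$ and
$A'\in H_j\setminus H_{j-1}$ with
$\CT\models c_i\wedge A\leftrightarrow c_i\wedge A'$. The corresponding
\emph{discharge} deletes one copy of $A$ from $K_i$ and one copy of $A'$ from
each of $H_j,\ldots,H_n$. For $S\subseteq\D$, $\eta(S)$ is the closure of $S$
under discharges.
\end{definition}

In \cite{GM06} several assumptions of a tuple may be discharged at once. This
gives the same closure, because a discharge takes $A'$ out of
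$H_j\setminus H_{j-1}$ and leaves the other such differences unchanged.

\begin{definition}[Composition]\label{def:par}
Let $\sigma^1,\sigma^2$ be sequences for $G^1,G^2$. If they have the same final
store $c$, an \emph{interleaving} of them is formed as follows. List their
non-final tuples, respecting the order of each sequence. To the stable multiset
of each listed tuple, add that of the first tuple of the other sequence not yet
listed (possibly its final tuple). End with $\la c,\emptyset,H,c\ra$, where $H$
is the sum of the two final stable multisets.

The set $\sigma^1\parallel\sigma^2$ is defined when
\begin{equation}\label{eq:apart}
\bigl(\Vloc(\sigma^1)\cup\Fv(G^1)\bigr)\cap\bigl(\Vloc(\sigma^2)\cup\Fv(G^2)\bigr)
=\Fv(G^1)\cap\Fv(G^2),
\end{equation}
and it consists of the interleavings that belong to $\D$. For sets of
sequences, $S^1\parallel S^2$ consists of all
$\sigma\in\eta(\sigma^1\parallel\sigma^2)$ such that $\sigma^1\in S^1$,
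$\sigma^2\in S^2$ and
\begin{equation}\label{eq:ext}
\bigl(\Vloc(\sigma^1)\cup\Vloc(\sigma^2)\bigr)\cap\Vext(\sigma)=\emptyset .
\end{equation}
\end{definition}

Condition \eqref{eq:ext} is the conjunction of the two side conditions on
$\sigma$ in \cite[Definition 4.2]{GM06}. It suggests the notion on which our
proof is based.

\begin{definition}[Clean runs]
A \emph{run} for $G$ is a derivation $\delta$ for $G$ in which
$\Fv(G),X_1,\ldots,X_{n-1}$ are pairwise disjoint. Let $X(\delta)=\bigcup_iX_i$.
The run is \emph{clean} if $X(\delta)\cap\Vext(\alpha(\delta))=\emptyset$.
\end{definition}

Atoms are never instantiated, and each atom of a goal $G_i$ comes from $G$ or
from a body. Disjointness therefore gives the following fact about any run.
\begin{enumerate}
\item[(O)] An atom of a goal which contains a variable of $X_k$ belongs to
$B_k$. In particular it does not occur in $G_1,\ldots,G_k$.
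\end{enumerate}
So, when we rearrange runs below, disjointness by itself keeps each rule fresh
for the current goal.

The first lemma traces a rule variable back from an input store. The second
eliminates conditions (C1)--(C3).

\begin{lemma}\label{lem:first}
In a clean run, let $x\in X_k\cap\Fv(c_i)$. Then $x\in\Fv(H_i)$, or there is
$j<i$ such that $x\in\Fv(d_j)\setminus\Fv(c_j)$ and $x\in X_j\cup\Fv(R_j)$.
\end{lemma}

\begin{lemma}\label{lem:clean}
\begin{enumerate}
\item[(i)] $\SP(G)$ is the set of abstractions of the clean runs for $G$.
\item[(ii)] If $\delta$ is a run and $\sigma=\alpha(\delta)$, then
$\Vloc(\sigma)\subseteq X(\delta)$. If $\delta$ is clean, then
$\Vloc(\sigma)=X(\delta)\cap\Fv(\sigma)$.
\end{enumerate}
\end{lemma}

Interleaving and discharge have counterparts on runs. Two runs
$\delta^1,\delta^2$ for $G^1,G^2$ are \emph{apart} if $X(\delta^1)$,
$X(\delta^2)$ and $\Fv(G^1,G^2)$ are pairwise disjoint. If they also have the
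same final store, a \emph{merge} of them is a derivation for $(G^1,G^2)$ that
performs the steps of both, respecting the order of each, and ends with that
store. Each step keeps its stores, assumptions and attached data. A merge is a
run with rule variables $X(\delta^1)\cup X(\delta^2)$.

A \emph{discharge} in a run chooses $A\in K_i$ and an occurrence
$A'\in G_i\cap G_n$ with $\CT\models c_i\wedge A\leftrightarrow c_i\wedge A'$.
It lets step $i$ remove $A'$ instead of assuming $A$, and deletes $A'$ from the
later goals. By (S3) and (S2), the result is a run for the same goal with the
same rule variables.

\begin{lemma}\label{lem:ops}
If the runs $\delta^1,\delta^2$ are apart, then
$\alpha(\delta^1)\parallel\alpha(\delta^2)$ is defined. Moreover
$\eta(\alpha(\delta^1)\parallel\alpha(\delta^2))$ is the set of abstractions of
the runs obtained from $\delta^1,\delta^2$ by a merge followed by zero or more
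discharges.
\end{lemma}

\begin{theorem}[Compositionality]\label{th:main}
Under either convention of Definition~\ref{def:stores}, for every program $P$
and all goals $G^1,G^2$,
\[
\SP(G^1,G^2)=\SP(G^1)\parallel\SP(G^2).
\]
\end{theorem}

\begin{proof}
Throughout, $s$ ranges over $\{1,2\}$.

\medskip\noindent
$(\supseteq)$ Let $\sigma\in\eta(\sigma^1\parallel\sigma^2)$, where
$\sigma^s\in\SP(G^s)$ and \eqref{eq:apart} and \eqref{eq:ext} hold. By
Lemma~\ref{lem:clean}(i), $\sigma^s=\alpha(\delta^s)$ for a clean run
$\delta^s$. Throughout $\delta^s$, replace the variables of
$X(\delta^s)\setminus\Fv(\sigma^s)$ by distinct new variables, used nowhere
else. This changes neither $G^s$ nor $\sigma^s$. By Lemma~\ref{lem:clean}(ii),
each variable of $X(\delta^s)$ is now either new or in $\Vloc(\sigma^s)$.

Since $\Vloc(\sigma^s)$ is disjoint from $\Fv(G^s)$, condition \eqref{eq:apart}
shows that the two runs are apart. By Lemma~\ref{lem:ops},
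$\sigma=\alpha(\delta)$ for a run $\delta$ for $(G^1,G^2)$ with
$X(\delta)=X(\delta^1)\cup X(\delta^2)$. By \eqref{eq:ext} this run is clean.
Hence $\sigma\in\SP(G^1,G^2)$ by Lemma~\ref{lem:clean}(i).

\medskip\noindent
$(\subseteq)$ Let $\sigma=\alpha(\delta)$, where $\delta$ is a clean run for
$(G^1,G^2)$. Give the atoms of $G^s$ colour $s$. Going through the steps in
order, give step $i$ and the atoms of $B_i$ the colour of some atom of $R_i$.
Let $W_i$ be the set of atoms of $R_i$ that have the other colour.

Let every step $i$ assume $W_i$ instead of removing it, so that these atoms stay
in all later goals. By (S2) this gives a run $\delta^*$. We recover $\delta$
from $\delta^*$ by discharging each added assumption against the occurrence it
came from.

In $\delta^*$ each step removes and creates only atoms of its own colour.
Keeping the atoms and steps of colour $s$, and the final store, therefore gives
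a run $\delta^s$ for $G^s$. The required entailments hold because each store in
$c_1,d_1,c_2,\ldots,c_n$ entails the earlier ones. The runs $\delta^1,\delta^2$
are apart, and $\delta^*$ is a merge of them. Put $\sigma^s=\alpha(\delta^s)$.
Then $\sigma\in\eta(\sigma^1\parallel\sigma^2)$ by Lemma~\ref{lem:ops}.
Condition \eqref{eq:ext} holds because $\Vloc(\sigma^s)\subseteq X(\delta)$ and
$\delta$ is clean.

It remains to show that $\delta^s$ is clean, for then $\sigma^s\in\SP(G^s)$. We
keep the numbering of $\delta$ for the tuples of $\delta^s$. Let $x\in X_k$,
where step $k$ has colour $s$. By (O), every atom of a goal that contains $x$
has colour $s$.

A step $i$ of $\delta^s$ assumes $K_i\uplus W_i$. The variable $x$ is not in
$K_i$ because $\delta$ is clean, and it is not in $W_i$ because $W_i$ has the
other colour.

Now suppose that $x\in\Fv(c_i)$ for a tuple $i$ of $\delta^s$, possibly the
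final one. Lemma~\ref{lem:first}, applied to $\delta$, leaves three cases.
\begin{itemize}
\item The variable $x$ occurs in an atom of $H_i$. This atom has colour $s$, so
it is stable at $i$ in $\delta^s$.
\item The step $j<i$ given by the lemma has colour $s$. Then $x$ occurs in
$d_j$, an earlier output of $\delta^s$.
\item That step has the other colour. Then $j\ne k$, so $x$ occurs in an atom
of $R_j$. This atom has colour $s$, so it lies in $W_j$. It is never removed in
$\delta^s$, and hence is stable at $i$ there.
\end{itemize}
Thus $x\notin\Vext(\sigma^s)$, as required.
\end{proof}

\begin{remark}
In \cite{GM06} the operator $\parallel$ is defined by recursion on tails. One
may read this as testing \eqref{eq:apart} again for each pair of tails, taken as
sequences for the current goals. The theorem holds on this reading too. Extra
tests can only shrink the right-hand side. They all succeed for the runs built
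in $(\subseteq)$, because tails of runs that are apart are again runs that are
apart.
\end{remark}

\section{The convention on stores}\label{sec:conv}

The proof of Lemma 4.5 in \cite{GM06} relies on both parts of convention (b).
It keeps the output store of a step unchanged when an assumption $A$ is replaced
by an atom $A'$ with $\CT\models c\wedge A\leftrightarrow c\wedge A'$. It also
infers, in its item 4, that a variable of $A$ which is not in $A'$ occurs in
$c$. The following examples, which play no part in our proof, show that neither
part can simply be omitted. Both use syntactic free variables and the program
\[
p,q(v)\Leftrightarrow\true\mid\emptyset,\qquad\qquad
r\Leftrightarrow\true\mid o(x).
\]

\begin{example}[Stores as formulas]
Let $d$ be $y=z\wedge v=z$. Then
\[
\la y=z,\{q(z)\},\emptyset,d\ra\la d,\emptyset,\emptyset,d\ra\in\SP(p),
\qquad \la d,\emptyset,\{q(y)\},d\ra\in\SP(q(y)).
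\]
Their composition contains
$\la y=z,\emptyset,\emptyset,d\ra\la d,\emptyset,\emptyset,d\ra$. The
corresponding step of $(p,q(y))$ outputs $y=z\wedge v=y$, which is equivalent
to $d$ but is a different formula. So the theorem fails if stores are compared
as formulas.
\end{example}

\begin{example}[A theory that is not regular]
Let $\CT$ be the theory of the real field, and let $d$ be $v=0\cdot x$, $e$ be
$v=0\wedge x\cdot w=0$, and $f$ be $v=0\wedge w=0$. For $G^1=(p,\,0=0)$ and
$G^2=(q(0),r)$ we have
\begin{align*}
&\la\true,\{q(0\cdot x)\},\emptyset,d\ra\la e,\emptyset,\emptyset,e\ra
 \la f,\emptyset,\emptyset,f\ra\in\SP(G^1),\\
&\la f,\emptyset,\{q(0)\},f\ra\la f,\emptyset,\{q(0),o(x)\},f\ra\in\SP(G^2),
\end{align*}
with local variables $\{v\}$ and $\{x\}$ respectively. Interleaving and
discharging $q(0\cdot x)$ against $q(0)$ gives
\[
\sigma=\la\true,\emptyset,\emptyset,d\ra\la e,\emptyset,\emptyset,e\ra
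\la f,\emptyset,\emptyset,f\ra\la f,\emptyset,\{o(x)\},f\ra .
\]
Since $\Vext(\sigma)=\{w\}$, we have $\sigma\in\SP(G^1)\parallel\SP(G^2)$. A
derivation for $(G^1,G^2)$ with these stable multisets must create $o(x)$ at
step 3, so that $x\in\Vloc(t_3)$. But $x$ is free in every formula equivalent to
$e$, which contradicts (C1). Hence $\sigma\notin\SP(G^1,G^2)$, even up to
equivalence of stores. Under convention (a) the problem disappears: there
$x\notin\Fv(d)$, so $x$ is external and \eqref{eq:ext} rejects this composition.
\end{example}

\section{Conclusions}\label{sec:concl}

We have reproved the compositionality theorem of \cite{GM06} by describing the
semantics through one condition on whole derivations. Several ingredients come
from earlier work. The semantics, the operator and the statement are due to
Gabbrielli and Meo, building on \cite{DGM05}. The idea of assigning a joint step
to one conjunct, which then assumes the atoms of the other, appears in their
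proof of Lemma 4.4. Arguments on the first store containing a variable also
occur in their appendix. Giving atoms identities is standard in CHR
\cite{DSGH04} and in the theory of Petri net processes \cite{GR83}. Splitting
and merging runs is analogous to the amalgamation of processes of open nets
\cite{BCEH05}.

What we add is the description by clean runs. It lets us split or merge a whole
derivation first and check its variables once afterwards. We are not aware of an
earlier proof along these lines.

Compositional semantics that keep a history of propagation rules are studied in
\cite{GMT08,Ta08}. We have not treated them, and it would be interesting to know
whether clean runs shorten those proofs as well.

\section{Appendix}\label{sec:app}

We prove here the three lemmas of Section~\ref{sec:comp}.

\begin{proof}[Proof of Lemma~\ref{lem:first}]
Suppose that $x\notin\Fv(H_i)$. Since $x$ is not external, it occurs in some
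$d_j$ with $j<i$. Take the least such $j$. Then $x$ occurs in none of
$H_j,d_1,\ldots,d_{j-1}$, because $H_j\subseteq H_i$. Using again that $x$ is
not external, we get $x\notin\Fv(c_j,K_j)$. By (S1), $x\in X_j\cup\Fv(R_j)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:clean}]
(i) Let $\delta$ be a clean run. We check (C1)--(C3), recalling that
$\Vloc(t_k)\subseteq X_k$. Let $x\in X_k$. By cleanness $x$ occurs in no
assumption, which gives (C2). If $x\in\Fv(c_i)$, then Lemma~\ref{lem:first} and
(O) show that $k<i$, and that $x$ occurs in $H_i\subseteq G_n$ or in some $d_j$
with $k\le j<i$. This gives (C3). Finally let $i<k$. We have just seen that $x$
is not in $c_i$ or $K_i$. It is not in $G_i$ or $G_{i+1}$ by (O), and hence not
in $d_i$ by (S1). This gives (C1).

Conversely, let a derivation $\delta$ for $G$ satisfy (C1)--(C3). The variables
of $X_k\setminus\Vloc(t_k)$ do not occur in the tuple $t_k$. We may therefore
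replace them, in the rule of step $k$, by distinct new variables used nowhere
else, without changing any tuple. Every other $x\in X_k$ lies in $\Vloc(t_k)$,
so by (C1) and freshness
\[
x\notin\Fv(t_1,\ldots,t_{k-1},G_k,c_k,K_k).
\]
It follows that $\delta$ is now a run. The new variables are not external,
since they occur in no tuple. Let $x\in\Vloc(t_k)$. By the display and (C2), $x$
occurs in no assumption. If $x\in\Fv(c_i)$, then $k<i$ by the display. By (C3),
$x$ then occurs in some $d_j$ with $j<i$, or in an atom of $G_n$. By (O) such an
atom was created at step $k<i$, so it belongs to $G_i\cap G_n=H_i$. Thus $x$ is
not external, and $\delta$ is clean.

(ii) By (S1), every variable of $H_n$ or of $\Fv(d_i)\setminus\Fv(c_i)$ lies in
$\Fv(G)\cup\Vass(\sigma)\cup X(\delta)$. Hence
$\Vloc(\sigma)\subseteq X(\delta)\cap\Fv(\sigma)$. Now let $\delta$ be clean and
$x\in X(\delta)\cap\Fv(\sigma)$. Then $x\notin\Fv(G)\cup\Vass(\sigma)$. So $x$
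lies in $\Fv(H_n)$, in some $\Fv(d_i)\setminus\Fv(c_i)$, or in some $\Fv(c_i)$.
Lemma~\ref{lem:first} reduces the third case to the first two. Hence
$x\in\Vloc(\sigma)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ops}]
By Lemma~\ref{lem:clean}(ii), $\Vloc(\alpha(\delta^s))\subseteq X(\delta^s)$.
Since the runs are apart, \eqref{eq:apart} holds.

If the final stores differ, there are no merges and no interleavings. Otherwise
fix an order of the steps that respects each run, and perform them in this order
from $(G^1,G^2)$, as (S2) allows. Each goal is the disjoint union of the current
goals of the two runs, and an atom survives to the end exactly when it survives
in its own run. So the tuples $\la c_i,K_i,G_i\cap G_n,d_i\ra$ form the
interleaving for the same order. We have a derivation exactly when each input
store entails the preceding output store, that is, exactly when this
interleaving is in $\D$. Thus $\alpha(\delta^1)\parallel\alpha(\delta^2)$ is the
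set of abstractions of the merges.

In any run $\delta$, the multiset $H_j\setminus H_{j-1}$ lists the occurrences
of $G_n$ that first appear in $G_j$. Choosing $j\le i$ and
$A'\in H_j\setminus H_{j-1}$ therefore amounts to choosing an occurrence in
$G_i\cap G_n$. Removing this occurrence at step $i$ deletes it from exactly
$H_j,\ldots,H_n$ among the stable multisets. So the discharges of
$\alpha(\delta)$ are the abstractions of the discharges of $\delta$. Iterating
gives the claim.
\end{proof}

\end{document}
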